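# Minimizing fuzzy Kripke models over the unit fractions is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen recently showed that a finite fuzzy Kripke model can be minimized in polynomial time once its greatest fuzzy auto-bisimulation is given. His results cover all linear and complete residuated lattices whose multiplication is right-continuous and strictly monotone with respect to 1. We show that the bisimulation cannot be dropped from the input unless P = NP. The numbers $1,\frac12,\frac13,\ldots,0$ with ordinary multiplication form such a lattice. Over it, we prove that it is NP-hard to tell whether a model can be reduced to one state or cannot be reduced at all, when local assertions of fuzzy propositional dynamic logic (without converse and the universal program) must be preserved. Fuzzy bisimilarity over this lattice is NP-complete. If the denominators may contain only primes from a set $\Pi$, then minimization takes polynomial time for finite $\Pi$. Under the exponential time hypothesis, the exponent must grow linearly with $|\Pi|$, and no polynomial algorithm exists for infinite $\Pi$. We also obtain NP-hardness for the Łukasiewicz t-norm on a suitable closed set of truth values.

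## 1. Introduction

Minimizing a model usually takes two steps. One first computes a behavioral equivalence, and then uses it to merge or discard states. For crisp Kripke models, both steps are cheap. For fuzzy Kripke models, the equivalence is a fuzzy relation, and its cost depends on the algebra of truth values.

Nguyen [1] settled the second step for a broad class of residuated lattices, which we call *admissible* (Section 2.1). Consider a model with $n$ states and $m$ transitions, given together with its greatest fuzzy auto-bisimulation $E$. He constructs a minimal reduction preserving local assertions in time $O(mn)$, and one preserving global assertions in time $O(mn^2)$. This work asks how much can be achieved when $E$ is not given.

### 1.1. Related work

Fuzzy bisimulations over linear residuated lattices were characterized logically in [2]. Over the Gödel structure, minimization was studied in [3], and both steps can be done in near-linear time [4, 5]. Ćirić et al. [6] approach greatest fuzzy bisimulations by a descending iteration, which need not terminate in general. Algorithms for the product and Łukasiewicz structures were given in [7]. Whether $E$ is computable in polynomial time over these two structures, or is NP-hard to compute, is left open in [1].

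The closest hardness results known to us are the following.

- Halamish and Kupferman [8] proved that minimizing deterministic lattice automata is NP-complete for general lattices, but polynomial for linear ones. All our lattices are linear.
- Lagarias [9] proved that integer feasibility is NP-complete for monotone inequalities in two variables. Hochbaum and Naor [10] gave a pseudo-polynomial algorithm. Over the unit fractions, the bisimulation conditions are disjunctions of such inequalities, and we too exploit integer rounding.

Encoding choices by primes is a classical device [11]. So is splitting the variables of a formula into groups in order to bound an exponent from below (cf. [12]). Ordered free commutative monoids are a known source of cancellative residuated lattices [13], and the unit fractions are an instance.

### 1.2. Motivation

The results of [1] hold uniformly for all admissible lattices, but they leave out the step that [1] identifies as the bottleneck. There are three ways in which one might hope to complete them:

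- compute $E$ efficiently over every admissible lattice with simple operations;
- minimize without computing $E$;
- obtain a good, though not minimal, reduction.

We rule out all three, assuming P ≠ NP, with one lattice. Its multiplication is the product t-norm, and its residuum is integer division with rounding.

### 1.3. Our contributions

We consider the logics of [1] without converse, nominals and the universal program. Let $\mathcal F$ be the residuated lattice on $\{1,\frac12,\frac13,\ldots\}\cup\{0\}$ with ordinary multiplication. All our lower bounds use one action, one named state and no propositions.

- Over $\mathcal F$, it is NP-hard to distinguish $n$-state models whose minimal reduction preserving local assertions has one state from those for which it has $n$ states (Theorem 4.1). Thus, unless P = NP, no polynomial algorithm guarantees a better approximation ratio than returning the input. For global assertions in logics with disjunction, the gap is $n^\varepsilon$ versus $n$, for any fixed $\varepsilon>0$. The denominators used are at most $n^\varepsilon$.
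- Over $\mathcal F$, bisimilarity is NP-complete, and minimality with respect to local assertions is coNP-complete (Theorem 4.4).
- If the denominators contain only primes from a finite set $\Pi$, then inputs of length $N$ can be minimized in time $N^{O(|\Pi|)}$. Under the exponential time hypothesis (ETH), the exponent is optimal up to a constant factor, and no infinite $\Pi$ admits a polynomial algorithm (Theorem 5.1).
- Minimization is also NP-hard for the Łukasiewicz t-norm on an explicit closed subset of $[0,1]$ (Theorem 6.1).

We do not answer the question of [1] for the product and Łukasiewicz structures on the whole unit interval. We show that, for each of the two t-norms, computing $E$ is NP-hard on a closed set of truth values to which the theorems of [1] still apply.

### 1.4. The structure of this work

Section 2 recalls definitions and results from [1]. Section 3 gives the construction shared by all our lower bounds. Sections 4, 5 and 6 treat the unit fractions, restricted sets of primes, and the Łukasiewicz t-norm, respectively. Section 7 concludes.

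## 2. Preliminaries

### 2.1. Residuated lattices

A *residuated lattice* $\mathcal L=\langle L,\le,\otimes,\Rightarrow,0,1\rangle$ is a bounded lattice with a commutative monoid operation $\otimes$, whose unit is $1$, such that $a\otimes b\le c$ iff $a\le(b\Rightarrow c)$. We write $a\Leftrightarrow b$ for $(a\Rightarrow b)\wedge(b\Rightarrow a)$. We call $\mathcal L$ *admissible* if it is linear and complete, and $\otimes$ is

- *right-continuous*: $a\otimes\bigwedge B=\bigwedge_{b\in B}(a\otimes b)$ for every non-empty $B\subseteq L$;
- *strictly monotone w.r.t. 1*: $a\otimes b<a$ whenever $a>0$ and $b<1$.

Let $\otimes$ be the product t-norm $ab$ or the Łukasiewicz t-norm $\max(a+b-1,0)$. Let $L\subseteq[0,1]$ be a topologically closed set that contains $0$ and $1$ and is closed under $\otimes$. Then $L$ is an admissible lattice, with
$$(a\Rightarrow b)=\max\{c\in L\mid a\otimes c\le b\}.$$
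Indeed, non-empty suprema and infima in $L$ agree with those in $[0,1]$, and both t-norms are continuous and strictly monotone w.r.t. 1.

For a non-empty set $\Pi$ of primes, let $\mathcal F_\Pi$ be the lattice obtained in this way from the product t-norm and the set
$$\{0\}\cup\{1/w\mid w\text{ is a positive integer all of whose prime factors lie in }\Pi\}.$$
When $\Pi$ contains all primes we write $\mathcal F$. In $\mathcal F$, we have $(1/w\Rightarrow 1/w')=1/\lceil w'/w\rceil$.

### 2.2. Fuzzy modal logics

Fix finite sets of actions $\sigma$ and propositions $p$, and a finite non-empty set of state names $\tau$. A *fuzzy Kripke model* $\mathcal M$ has a non-empty domain $\Delta^{\mathcal M}$. It interprets each action as a fuzzy relation on the domain, each proposition as a fuzzy subset, and each name as a state. A *transition* is a pair $x\to y$ whose *degree* $\sigma^{\mathcal M}(x,y)$ is positive.

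Formulas are given by
$$\varphi::=a\mid p\mid\varphi\wedge\varphi\mid a\to\varphi\mid\varphi\to a\mid\langle\sigma\rangle\varphi\qquad(a\in L).$$
Here $\wedge$ and $\to$ are interpreted pointwise by the meet and the residuum, and
$$(\langle\sigma\rangle\varphi)^{\mathcal M}(x)=\bigvee\nolimits_y\sigma^{\mathcal M}(x,y)\otimes\varphi^{\mathcal M}(y).$$
As in [1], the language may be extended with any set $\Phi\subseteq\{\cup,\circ,*,\vee,\Box\}$ of the constructors of propositional dynamic logic. We fix such a set. The logic enters our proofs only through Theorem 2.1 below.

A model $\mathcal M'$ *preserves the local assertions* of $\mathcal M$ if $\varphi^{\mathcal M'}(\tau^{\mathcal M'})=\varphi^{\mathcal M}(\tau^{\mathcal M})$ for all $\varphi$ and $\tau$. It *preserves the global assertions* of $\mathcal M$ if the same formulas have value 1 at all states in the two models. In either case, $\mathcal M'$ is a *minimal reduction* if it has as few states as possible.

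### 2.3. Fuzzy bisimulations between fuzzy Kripke models

A *fuzzy bisimulation* between $\mathcal M$ and $\mathcal M'$ is a function $Z:\Delta^{\mathcal M}\times\Delta^{\mathcal M'}\to L$ such that, for all $x,x',p,\sigma$:

$$Z(x,x')\le\big(p^{\mathcal M}(x)\Leftrightarrow p^{\mathcal M'}(x')\big),\tag{1}$$
$$\forall y\,\exists y'\quad Z(x,x')\otimes\sigma^{\mathcal M}(x,y)\le\sigma^{\mathcal M'}(x',y')\otimes Z(y,y'),\tag{2}$$
$$\forall y'\,\exists y\quad Z(x,x')\otimes\sigma^{\mathcal M'}(x',y')\le\sigma^{\mathcal M}(x,y)\otimes Z(y,y').\tag{3}$$

The models are *bisimilar* if some such $Z$ satisfies $Z(\tau^{\mathcal M},\tau^{\mathcal M'})=1$ for every name $\tau$. We write $Z^-$ for the converse of $Z$, and $\circ$ for sup-$\otimes$ composition.

**Theorem 2.1** ([1]). *Let $\mathcal L$ be admissible and let all models be finite.*

*(a) Converses and compositions of fuzzy bisimulations are fuzzy bisimulations. Any two models have a greatest fuzzy bisimulation. The greatest fuzzy auto-bisimulation $E$ of $\mathcal M$ is reflexive, symmetric and transitive.*

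*(b) $\mathcal M'$ preserves the local assertions of $\mathcal M$ iff the two models are bisimilar.*

*(c) The quotient $\mathcal M/_E$ has one state for each class of the relation $E(x,y)=1$, and is bisimilar to $\mathcal M$. If $\vee\in\Phi$, it is a minimal reduction preserving global assertions. It can be built from $\mathcal M$ and $E$ in $O(mn^2)$ steps.*

*(d) Algorithm 1 of [1] builds from $\mathcal M$ and $E$, in $O(mn)$ steps, a minimal reduction preserving local assertions. All positive degrees of this reduction occur in $\mathcal M$.*

In [1], part (a) is Proposition 2.3 with Corollaries 2.5 and 2.6, and part (b) follows from Theorems 2.8 and 2.9. Part (c) is Proposition 3.5, Corollary 3.8 and Theorem 3.10. Part (d) is Theorem 4.7 and Proposition 4.8, together with the fact that the algorithm only copies degrees. A lattice operation counts as one step, and $m\ge1$ is assumed.

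We call states $x$ and $y$ *equivalent* if $E(x,y)=1$. Let $\mathrm{quo}(\mathcal M)$ be the number of equivalence classes, and let $\mathrm{loc}(\mathcal M)$ be the number of states of a minimal reduction preserving local assertions. Thus $\mathrm{loc}(\mathcal M)\le\mathrm{quo}(\mathcal M)\le n$.

A *fuzzy graph* is a finite model with one action $\sigma$, one name $\tau$ and no propositions. An input model is given by listing its states, named states and positive degrees. Over $\mathcal F_\Pi$, denominators are written in binary. We denote the length of the input by $N$.

## 3. Encoding common multiples by fuzzy graphs

In this section, $\mathcal L$ is any admissible lattice. We say that $a$ *divides* $g$ if $g=a\otimes c$ for some $c\in L$. Since $a\otimes(a\Rightarrow g)\le g$ always holds, $a$ divides $g$ iff $g\le a\otimes(a\Rightarrow g)$.

Let $\mathcal A=(A_1,\ldots,A_q)$, with $q\ge1$, be a list of non-empty finite subsets of $L\setminus\{0\}$. A *common multiple* of $\mathcal A$ is an element that has a divisor in every $A_i$. By linearity, the common multiples are the post-fixed points of the monotone map
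$$g\mapsto\bigwedge_i\bigvee_{a\in A_i}a\otimes(a\Rightarrow g).$$
Hence, by the Knaster–Tarski theorem, there is a greatest one. We denote it by $g_{\mathcal A}$.

**Definition 3.1.** Let $\vec b=(b_1,\ldots,b_k)$ be positive elements of $L$, and let $k,\ell\ge1$. The fuzzy graph $\mathcal M(\mathcal A,\vec b,\ell)$ has the states
$$u,\qquad s_1,\ldots,s_\ell,\qquad r_0,\ldots,r_k,\qquad c_1,\ldots,c_q,\qquad t_a\ \ (a\in A_1\cup\dots\cup A_q).$$
We put $s_0=r_0$. The named state is $s_\ell$, and the transitions are as follows.

| Transition | Degree | Range |
|---|---|---|
| $s_j\to s_{j-1}$ | $1$ | $1\le j\le\ell$ |
| $r_{j-1}\to r_j$ | $b_j$ | $1\le j\le k$ |
| $r_k\to c_i$ | $1$ | $1\le i\le q$ |
| $c_i\to t_a$ | $a$ | $1\le i\le q,\ a\in A_i$ |
| $t_a\to r_k$ | $a$ | all $a$ |
| $x\to u$ | $1$ | $x=u$, $x=t_a$, or $x=r_j$ with $j<k$ |

Let the *loop* be the fuzzy graph with one state and one transition, of degree 1. A fuzzy relation between a fuzzy graph $\mathcal M$ and the loop is just a fuzzy set $z$ of states of $\mathcal M$. Conditions (2) and (3) then become

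$$\forall x\,\forall y\quad z(x)\otimes\sigma^{\mathcal M}(x,y)\le z(y),\tag{4}$$
$$\forall x\,\exists y\quad z(x)\le\sigma^{\mathcal M}(x,y)\otimes z(y).\tag{5}$$

**Lemma 3.2.** *Let $\mathcal M=\mathcal M(\mathcal A,\vec b,\ell)$ and $g=g_{\mathcal A}$. The greatest fuzzy bisimulation $z$ between $\mathcal M$ and the loop is given by*
$$z(u)=1,\qquad z(r_k)=z(c_i)=g,\qquad z(t_a)=(a\Rightarrow g),$$
$$z(r_{j-1})=(b_j\Rightarrow z(r_j)),\qquad z(s_j)=z(r_0).$$
*Moreover, $E(x,u)=z(x)$ for every state $x$, and equivalent states have the same value of $z$.*

*Proof.* We first check that the displayed $z$ is a fuzzy bisimulation. For $c_i\to t_a$, condition (4) holds because $g\otimes a\le g\le(a\Rightarrow g)$. For the other transitions it is immediate. In (5), take $y=u$ if $x$ has a transition to $u$, take $y=s_{j-1}$ if $x=s_j$ with $j\ge1$, and take $y=c_1$ if $x=r_k$. If $x=c_i$, take $y=t_a$, where $a\in A_i$ divides $g$.

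Now let $z'$ satisfy (4) and (5), and put $g'=z'(r_k)$. By (4), we have $g'\le z'(c_i)$ and $z'(t_a)\le(a\Rightarrow g')$. By (5), for every $i$ there is $a\in A_i$ such that
$$g'\le z'(c_i)\le a\otimes z'(t_a)\le a\otimes(a\Rightarrow g')\le g'.$$
Thus $z'(c_i)=g'$, and $g'$ is a common multiple of $\mathcal A$. Hence $g'\le g$. Applying (4) to the transitions $t_a\to r_k$, $r_{j-1}\to r_j$ and $s_j\to s_{j-1}$ gives $z'\le z$.

By Theorem 2.1(a), $E\circ z\le z$ and $z\circ z^-\le E$. That is,
$$E(x,y)\otimes z(y)\le z(x)\quad\text{and}\quad z(x)\otimes z(y)\le E(x,y).$$
Taking $y=u$ yields $E(x,u)=z(x)$. The first inequality and the symmetry of $E$ yield the last assertion. □

Call a transition $x\to y$ of a fuzzy graph $\mathcal M$ *essential* if
$$\sigma^{\mathcal M}(x,y_2)\otimes E(y_2,y)<\sigma^{\mathcal M}(x,y)\quad\text{for all }y_2\ne y.$$
The next lemma adapts the argument of [1, Lemma 4.6].

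**Lemma 3.3.** *Let $X$ be a set of pairwise inequivalent states of a fuzzy graph $\mathcal M$, all reachable from $\tau^{\mathcal M}$ along essential transitions. Then $\mathrm{loc}(\mathcal M)\ge|X|$.*

*Proof.* Let $\mathcal M'$ be a finite model bisimilar to $\mathcal M$ via $Z$. Suppose that $Z(x,x')=1$ and that $x\to y$ is essential. By (2), (3) and $Z\circ Z^-\le E$, there are $y'$ and $y_2$ with
$$\begin{aligned}\sigma^{\mathcal M}(x,y)&\le\sigma^{\mathcal M'}(x',y')\otimes Z(y,y')\\&\le\sigma^{\mathcal M}(x,y_2)\otimes Z(y_2,y')\otimes Z(y,y')\\&\le\sigma^{\mathcal M}(x,y_2)\otimes E(y_2,y).\end{aligned}$$
Hence $y_2=y$, and strict monotonicity gives $Z(y,y')=1$.

By induction, every $x\in X$ has a partner $x'$ with $Z(x,x')=1$. Since $Z\circ Z^-\le E$, states with a common partner are equivalent. So $\mathcal M'$ has at least $|X|$ states, and Theorem 2.1(b) completes the proof. □

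**Proposition 3.4.** *Let $\mathcal M=\mathcal M(\mathcal A,\vec b,\ell)$ have $n$ states.*

*(a) If $b_1\otimes\dots\otimes b_k\le g_{\mathcal A}$, then $\mathcal M$ is bisimilar to the loop, $\mathrm{loc}(\mathcal M)=1$, and $\mathrm{quo}(\mathcal M)\le n-\ell$.*

*(b) Otherwise, $s_0,\ldots,s_\ell$ are pairwise inequivalent, and $\mathrm{loc}(\mathcal M)\ge\ell+1$.*

*Proof.* By Lemma 3.2, $z(s_j)=(b_1\otimes\dots\otimes b_k\Rightarrow g_{\mathcal A})$ for $0\le j\le\ell$. In case (a), this value is 1. So $\mathcal M$ is bisimilar to the loop, and all $s_j$ are equivalent to $u$.

In case (b), the value is less than 1. Suppose $E(s_i,s_j)=1$ with $i<j$. Repeated use of (2) gives $E(s_0,s_{j-i})=1$. The transition $s_0\to u$ must then be matched by the only transition leaving $s_{j-i}$. This gives $1=E(u,s_{j-i-1})=z(s_{j-i-1})$, a contradiction.

Each transition $s_j\to s_{j-1}$ is the only one leaving $s_j$, so it is essential. Now apply Lemma 3.3. □

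**Example 3.5.** Let $\mathcal A=(\{\frac12,\frac13\},\{\frac13,\frac15\},\{\frac12,\frac15\})$ and $\vec b=(\frac15)$.

Over the product structure on $[0,1]$, $a$ divides $g$ iff $g\le a$. Hence $g_{\mathcal A}=\frac13$, and $\mathcal M(\mathcal A,\vec b,\ell)$ reduces to one state.

Over $\mathcal F$, $1/w$ divides $1/w'$ iff the integer $w$ divides $w'$. Hence $g_{\mathcal A}=\frac16<\frac15$, and the same fuzzy graph needs more than $\ell$ states.

## 4. Minimizing fuzzy Kripke models over the unit fractions

### 4.1. The lower bound

The following theorem is the main result of this work.

**Theorem 4.1.** *Fix $\varepsilon>0$. For $n$-state fuzzy graphs $\mathcal M$ over $\mathcal F$ whose positive degrees are all at least $n^{-\varepsilon}$, it is NP-hard to distinguish between the cases*

*(Y) $\mathrm{loc}(\mathcal M)=1$ and $\mathrm{quo}(\mathcal M)\le n^\varepsilon$;*

*(N) $\mathrm{loc}(\mathcal M)=\mathrm{quo}(\mathcal M)=n$.*

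*Proof.* We reduce from Vertex Cover [14]. Let $G$ be a simple graph with vertices $1,\ldots,v$ and $q\ge1$ edges, and let $2\le k\le v$. By adding isolated vertices, we may assume that $v$ exceeds any fixed constant.

*The construction.* By the prime number theorem, $(v^3,2v^3]$ contains at least $v^2$ primes. Hence one of the $v$ intervals $(Q-v^2,Q]$, where $Q=v^3+jv^2$ and $1\le j\le v$, contains $v$ distinct primes $p_1,\ldots,p_v$. They can be found in polynomial time by a sieve. Since $Q$ is composite,
$$\frac{Q}{1+1/v}<p_i<Q\qquad(1\le i\le v).$$
In particular, the ratio of any two of these primes is less than 2. A product of at most $k$ of them is less than $Q^k$. A product of more than $k$ of them exceeds $v^3Q^k(1+1/v)^{-k}$, which is greater than $Q^k$.

If the $i$-th edge is $\{h,h'\}$, put $A_i=\{1/p_h,1/p_{h'}\}$. Let $b_1=\dots=b_k=1/Q$. Let $n_0$ be the number of states in Definition 3.1 other than $s_1,\ldots,s_\ell$, and put $\ell=(n_0+Q)^{\lceil1/\varepsilon\rceil}$. Then $\mathcal M=\mathcal M(\mathcal A,\vec b,\ell)$ has polynomial size, and $n_0,Q\le n^\varepsilon$.

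A unit fraction is a common multiple of $\mathcal A$ iff the vertices whose primes divide its denominator cover $G$. Thus $g_{\mathcal A}=1/w$, where $w$ is the least value of $\prod_{h\in K}p_h$ over the vertex covers $K$.

If $G$ has a cover of size at most $k$, then $w<Q^k$, and Proposition 3.4(a) gives (Y). From now on, assume that it has none. Then $w>Q^k\ge Q^2$, and we prove (N).

*All states are pairwise inequivalent.* Put $\omega(x)=1/z(x)$. By Lemma 3.2,
$$\omega(u)=1,\quad\omega(r_j)=\lceil w/Q^{k-j}\rceil>Q^j,\quad\omega(t_{1/p})=\lceil w/p\rceil,\quad\omega(c_i)=\omega(r_k)=w.$$
Since $\omega(r_{j-1})=\lceil\omega(r_j)/Q\rceil$, we have
$$1<\omega(r_0)<\dots<\omega(r_{k-1})=\lceil w/Q\rceil.$$
For integers $1\le p<p'\le Q$, we have $w/p-w/p'\ge w/(pp')>1$. Hence the values $\omega(t_a)$ are pairwise distinct and lie strictly between $\lceil w/Q\rceil$ and $w$.

Equivalent states have the same value of $\omega$, so only two groups remain to be examined. The first is $s_0,\ldots,s_\ell$, which is handled by Proposition 3.4(b). The second is $r_k,c_1,\ldots,c_q$.

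The state $r_k$ has an outgoing transition of degree 1 and $c_i$ has none, so they are inequivalent. Next, $\mathcal F$ has no element strictly between $\frac12$ and $1$. Therefore, for distinct degrees $a,a'\in A_1\cup\dots\cup A_q$,
$$a'\cdot E(t_{a'},t_a)\le a'/2<a.\tag{6}$$
If $i\ne j$, choose $a\in A_i\setminus A_j$. By (6), no transition from $c_j$ matches $c_i\to t_a$. So $c_i$ and $c_j$ are inequivalent.

*All states are reachable along essential transitions.* The following transitions are essential:

- $s_j\to s_{j-1}$, as noted above;
- $r_0\to u$, because the other transition from $r_0$ has degree $1/Q<1$;
- $r_{j-1}\to r_j$, because the other successor of $r_{j-1}$ is $u$, and $E(u,r_j)=z(r_j)<1/Q$;
- $r_k\to c_i$, because the states $c_i$ are pairwise inequivalent;
- $c_i\to t_a$, by (6).

These transitions lead from $s_\ell$ to every state. Lemma 3.3 now gives $\mathrm{loc}(\mathcal M)=n$, and so $\mathrm{quo}(\mathcal M)=n$. □

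**Corollary 4.2.** *Unless P = NP, the following hold over $\mathcal F$.*

*(a) No polynomial-time algorithm that always preserves local assertions removes at least one state from every model with $n\ge2$ and $\mathrm{loc}(\mathcal M)=1$.*

*(b) If $\vee\in\Phi$, the size of a minimal reduction preserving global assertions cannot be approximated within a factor $n^{1-\varepsilon}$ in polynomial time, for any fixed $\varepsilon>0$.*

*(c) The greatest fuzzy auto-bisimulation cannot be computed in polynomial time, even if denominators are written in unary.*

*Proof.* An algorithm as in (a) would output fewer than $n$ states in case (Y), and at least $n$ states in case (N). For (b), use Theorem 2.1(c) and Theorem 4.1 with $\varepsilon/2$. For (c), note that $E$ determines $\mathrm{quo}(\mathcal M)$. □

### 4.2. The upper bound

We next bound the values of the greatest fuzzy bisimulation. The lemma is stated for $\mathcal F_\Pi$, since it is also needed in Section 5.

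**Lemma 4.3.** *Let $\mathcal M$ and $\mathcal M'$ be finite models over $\mathcal F_\Pi$, and put $\nu=|\Delta^{\mathcal M}|\cdot|\Delta^{\mathcal M'}|$. Let $D$ be the product of the denominators of the distinct positive degrees of transitions and propositions in these models. Then every positive value of their greatest fuzzy bisimulation $Z$ is at least $D^{-2\nu}$.*

*Proof.* Let $T$ be the set of pairs on which $Z$ is positive. For each $\pi\in T$, fix a witness for every instance of (2) and (3) at $\pi$ whose left-hand side is positive. Each such instance becomes an inequality $Z(\pi)\,a\le a'Z(\pi')$, where $\pi'\in T$ and $a,a'$ are positive degrees. Represent it by an arc $\pi\to\pi'$ of weight $a'/a$.

Since $Z$ is positive on $T$, the product of the weights along any cycle is at least 1. Let $F(\pi)$ be the least product of weights along a path starting at $\pi$, where the empty path is allowed. This minimum is attained by a path with fewer than $\nu$ arcs. For every arc, $F(\pi)\,a\le a'F(\pi')$.

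Put $Z'(\pi)=F(\pi)D^{-\nu}$ on $T$, and $Z'=0$ elsewhere. Then $Z'$ satisfies (2) and (3).

For an arc with $a=1/w$ and $a'=1/w'$, we have
$$\frac{a'/a}{D}=\frac1{w'\,(D/w)},$$
which is an element of $\mathcal F_\Pi$ not less than $D^{-2}$. So $Z'(\pi)$ is a product of $\nu$ factors, each of this form or equal to $1/D$, and at least one equal to $1/D$. Hence $Z'(\pi)\in\mathcal F_\Pi$ and $D^{-2\nu}\le Z'(\pi)\le1/D$.

For $(x,x')\in T$, the degrees $p^{\mathcal M}(x)$ and $p^{\mathcal M'}(x')$ are both zero or both positive. In either case, the right-hand side of (1) is at least $1/D$. Thus $Z'$ is a fuzzy bisimulation, and so $Z\ge Z'$. □

**Theorem 4.4.** *Over $\mathcal F$, deciding whether two finite models are bisimilar is NP-complete, even when one of them is the loop. Deciding whether $\mathrm{loc}(\mathcal M)\le K$ is NP-complete, even for $K=1$. Deciding whether $\mathrm{loc}(\mathcal M)=|\Delta^{\mathcal M}|$ is coNP-complete.*

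*Proof.* Hardness follows from Theorem 4.1, whose instances of type (Y) are bisimilar to the loop.

By Lemma 4.3, the greatest fuzzy bisimulation has polynomial length, and conditions (1)–(3) can be checked in polynomial time. So bisimilarity is in NP.

To certify $\mathrm{loc}(\mathcal M)\le K$, guess a model with at most $\min(K,n)$ states whose positive degrees occur in $\mathcal M$, together with a bisimulation. Such a certificate exists by Theorem 2.1(b) and (d). The case $K=n-1$ gives the last assertion. □

## 5. Restricting the set of primes

Let $\delta_3$ be the infimum of the numbers $\delta$ such that 3-SAT with $v$ variables can be solved in time $O(2^{\delta v})$. The ETH [15] states that $\delta_3>0$. Under this hypothesis, the next theorem classifies all the lattices $\mathcal F_\Pi$.

**Theorem 5.1.** *Let $\Pi$ be a fixed non-empty set of primes, and consider models over $\mathcal F_\Pi$.*

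*(a) If $\Pi$ is finite, then $E$, the quotient $\mathcal M/_E$, and a minimal reduction preserving local assertions can be computed in time $N^{O(|\Pi|)}$.*

*(b) Suppose that $\mathrm{loc}(\mathcal M)=1$ can be decided for fuzzy graphs in time $O(N^c)$, where $c\ge1$. Then $c\ge\delta_3\kappa/2$ for every positive integer $\kappa$ with $2\kappa\le|\Pi|$.*

*Consequently, under ETH, minimization preserving local assertions is polynomial over $\mathcal F_\Pi$ iff $\Pi$ is finite.*

*Proof.* Consider (a). Let $S$ consist of $0$ and the elements of $\mathcal F_\Pi$ that are at least $D^{-2n^2}$. By Lemma 4.3, $E$ takes its values in $S$. Since $D\le2^N$, we have
$$|S|\le1+(1+2n^2N)^{|\Pi|}.$$

We use the usual descending iteration (cf. [6, 10]). Start with $Z$ equal to 1 everywhere. While one of (1)–(3) fails at some pair $\pi$, lower $Z(\pi)$ to the next element of $S$.

If $Z\ge E$ and $Z(\pi)=E(\pi)$, then no condition fails at $\pi$. Hence $Z\ge E$ is an invariant. The iteration stops with $Z=E$ after at most $n^2|S|$ rounds, each of which takes polynomial time. Now apply Theorem 2.1(c) and (d).

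Consider (b). Fix distinct primes $p_1,p_1',\ldots,p_\kappa,p_\kappa'$ in $\Pi$, and let $R$ be their product. For $x\ge1$, write $\lceil x\rceil_p$ for the least power of $p$ that is at least $x$. Thus $x\le\lceil x\rceil_p<px$.

Take a 3-CNF formula with $v$ variables and $O(v^3)$ non-empty clauses. Adding dummy variables if necessary, split the variables into $\kappa$ groups of size $\lceil v/\kappa\rceil$. Put $d=2^{\lceil v/\kappa\rceil}$, and identify the assignments to each group with the numbers $0,\ldots,d-1$. For a group $i$ and an assignment $e$, define
$$w_{i,e}=\lceil R^{e}\rceil_{p_i}\cdot\lceil R^{d-e}\rceil_{p_i'}.$$
The list $\mathcal A$ consists of

- the set $\{1/w_{i,e}\mid0\le e<d\}$, for each group $i$;
- the set $\{1/w_{i,e}\mid e\text{ makes a literal of the clause from group }i\text{ true}\}$, for each clause.

Put $B=R^{\kappa d+1}$. We claim that the formula is satisfiable iff $g_{\mathcal A}\ge1/B$.

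If $(e_1,\ldots,e_\kappa)$ is a satisfying assignment, let $w=\prod_iw_{i,e_i}$. Then $1/w$ is a common multiple of $\mathcal A$, and $w<\prod_ip_ip_i'R^d=B$.

Conversely, let $1/w$ be a common multiple with $w\le B$. For each $i$, some $w_{i,e}$ divides $w$. So the part of $w$ composed of $p_i$ and $p_i'$ is at least $R^d$. Suppose that both $w_{i,e}$ and $w_{i,e'}$ divide $w$, where $e<e'$. Then this part is at least
$$\lceil R^{e'}\rceil_{p_i}\cdot\lceil R^{d-e}\rceil_{p_i'}>R^{d+1},$$
where the inequality is strict because $R^{e'}$ is not a power of $p_i$. This would give $w>B$. Hence $w$ selects exactly one assignment for each group. The clause sets ensure that these assignments together satisfy the formula, which proves the claim.

By Proposition 3.4, the formula is satisfiable iff $\mathrm{loc}(\mathcal M(\mathcal A,(1/B),1))=1$. As $\kappa$ and $R$ are constants, this fuzzy graph has $O(v^3d)$ transitions, each described by $O(d)$ bits. It can be written down in time $v^{O(1)}d^2$. The assumed algorithm therefore solves 3-SAT in time $v^{O(1)}2^{2cv/\kappa}$. Hence $2c/\kappa\ge\delta_3$. □

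## 6. Minimizing fuzzy Kripke models under the Łukasiewicz t-norm

Let $C$ be the set of decimals $0.6d_1d_2d_3\ldots$ with all $d_j\in\{0,1,3\}$. It is a closed subset of $[0.6,0.64)$. Put
$$L=[0,\tfrac12]\cup C\cup\{1\}.$$
The Łukasiewicz product of two elements of $L\setminus\{1\}$ is less than $\frac12$. So $L$ defines an admissible lattice, which we denote by $\mathcal C$.

**Theorem 6.1.** *Fix $\varepsilon>0$. For $n$-state fuzzy graphs over $\mathcal C$ whose degrees are given as finite decimals, it is NP-hard to distinguish the case where $\mathrm{loc}(\mathcal M)=1$ and $\mathrm{quo}(\mathcal M)\le n^\varepsilon$ from the case where $\mathrm{loc}(\mathcal M)\ge n-n^\varepsilon$.*

*Proof.* Take a CNF formula over $x_1,\ldots,x_v$ with at least one clause and no empty clause. Give the literal $x_j$ the degree $0.6+10^{-j-1}$, and the literal $\neg x_j$ the degree $0.6+3\cdot10^{-j-1}$. Let $\mathcal A$ consist of the set $\{0.6\}$ and, for each clause, the set of degrees of its literals. We claim that the formula is satisfiable iff $g_{\mathcal A}\ge0.2$.

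Given a satisfying assignment, put $d_j=1$ if $x_j$ is true and $d_j=3$ otherwise. Let $g=0.2d_1\ldots d_v$ and $c=0.6d_1\ldots d_v$. Then $g=0.6\otimes c$. If $a$ is the degree of a true literal on $x_j$, then $g=a\otimes c'$, where $c'$ is obtained from $c$ by replacing $d_j$ with 0. So $g$ is a common multiple.

Conversely, let $g\ge0.2$ be a common multiple. For $a\in C$, the only multiples of $a$ that are at least $0.2$ are $a$ itself and the numbers $a+c-1$ with $c\in C$. The latter are less than $0.28$. Hence no degree of a literal divides $0.6$, and so $g\ne0.6$. Since $0.6$ divides $g$, it follows that $g=0.2d_1d_2\ldots$ with all $d_j\in\{0,1,3\}$.

When two elements of $C$ are added, every digit after the first decimal place is at most 6. So these places produce no carries, and the digits can be compared one by one.

- If the degree of $x_j$ divides $g$, then $d_j\in\{1,2,4\}$, and so $d_j=1$.
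- If the degree of $\neg x_j$ divides $g$, then $d_j\in\{3,4,6\}$, and so $d_j=3$.

Making $x_j$ true iff $d_j=1$ therefore satisfies every clause.

The theorem follows from Proposition 3.4 with $\vec b=(0.2)$ and $\ell=n_0^{\lceil1/\varepsilon\rceil}$, where $n_0$ is the number of states other than $s_1,\ldots,s_\ell$. □

## 7. Discussion and conclusions

We have shown that the input $E$ in the algorithms of [1] can carry NP-hard information. Over the unit fractions, a minimal reduction preserving local assertions is found in $O(mn)$ steps when $E$ is given. Without $E$, it is NP-hard even to distinguish total collapse from irreducibility.

NP-hardness persists when the universal program is added to the logic. It does not change $E$, and a minimal reduction preserving local assertions then has $\mathrm{quo}(\mathcal M)$ states [1, Proposition 2.7 and Theorem 4.1]. So the gap of $n^\varepsilon$ versus $n$ in our Theorem 4.1 applies.

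If converse is added instead, deciding whether a one-state reduction exists remains NP-hard. In Definition 3.1, delete $u,s_1,\ldots,s_\ell$, name $r_0$, and add a transition $x\to x$ of degree 1 at every $r_j$ and every $t_a$. The fuzzy set $z$ of Lemma 3.2 then satisfies (4) for both $\sigma$ and its converse. The new transitions witness (5) for both, except at $c_i$, where the witnesses are $t_a$ and $r_k$, respectively. The proof that $z$ is greatest is unchanged. Finally, the formula $\langle\sigma\rangle1$ shows that a one-state reduction must be the loop, and Theorem 2.1(b) also holds with converse [1]. We do not claim the gap of 1 versus $n$ in this case.

Our reductions rely on the failure of the *divisibility* law $a\wedge b=a\otimes(a\Rightarrow b)$. When this law holds, as it does for every continuous t-norm on $[0,1]$, we have $g_{\mathcal A}=\min_i\max A_i$, and the construction encodes nothing difficult. This is why it says nothing about the full product and Łukasiewicz structures. It does show that, unless P = NP, a polynomial algorithm for either structure must rely on more than admissibility and the form of the multiplication.

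Theorem 5.1(a) shows that failure of divisibility alone does not cause hardness, since $\mathcal F_{\{2,3\}}$ violates the law. It would be interesting to extend the classification of Section 5 to all multiplicatively closed sets of unit fractions.
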